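\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\Sf}{\boldsymbol{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Almost sure stabilization of countable Bloch ensembles\\ by a single static feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider countably many non-interacting half-spins with pairwise distinct Larmor frequencies, driven by a common transverse field equal to a weighted sum of their transverse magnetizations. Chittaro and Gauthier showed that, for generic initial conditions, a sequence of truncations of this feedback steers the ensemble closer and closer to the ``down'' position.

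We prove that the untruncated feedback makes every spin converge to the ``down'' position, for a residual set of initial conditions, and almost surely if the initial spins are independent with absolutely continuous laws. Two cases are covered: arbitrary frequencies, bounded or not, with weights $w_j=o(j^{-2})$; and arbitrary summable positive weights, with frequencies satisfying a porosity condition. This condition holds almost surely for independent frequencies with uniformly bounded densities.

In both cases the exceptional initial conditions are dense. If instead the frequency distribution has an absolutely continuous part, the basin of attraction of the same feedback is nowhere dense in $L^1$.
\end{abstract}

\section{Introduction}

Ensemble control deals with families of systems that depend on a parameter and all receive the same input. Its standard example, which comes from NMR spectroscopy, is the Bloch equation with dispersion in the Larmor frequency. Open-loop controllability of this equation was studied by Li and Khaneja \cite{LK} and by Beauchard, Coron and Rouchon \cite{BCR}.

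Less is known about feedback stabilization. Altafini \cite{Alt} applies Lyapunov methods to finitely many spins. Beauchard, Pereira da Silva and Rouchon \cite{BPR} stabilize a continuum of spins, locally and for the weak $H^1$ topology, with a time-periodic feedback containing impulses. For linear ensembles, recent results are due to Chen \cite{Chen} and Bosnich and Chen \cite{BC} in the countable case, and to Sch\"onlein and Wirth \cite{SW}.

The closest work is that of Chittaro and Gauthier \cite{CG}, who feed back the total transverse magnetization. For finitely many spins, they prove that the ``down'' state $\bX^-$ attracts an open dense set. For countably many spins with bounded frequencies, they give the $j$-th spin the weight $2^{-j}$, and show that every closed-loop trajectory approaches the set of states in which each spin is up or down. They do not determine which of these uncountably many equilibria is reached. Their stabilization theorem \cite[Theorem 3]{CG} concerns instead the feedbacks truncated to the first $N$ spins: for a residual set of initial conditions, the distance to $\bX^-$ vanishes if one lets first $t\to+\infty$ and then $N\to\infty$. The control thus depends on the required accuracy, and no convergence is obtained for the spins of index larger than $N$. We know of no later result on the untruncated law.

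In this paper we show that no truncation is needed. For every sequence of distinct real frequencies, the feedback with weights $2^{-j}$ drives all the spins to the ``down'' position, for a residual set of initial conditions. This set also has probability one whenever the initial spins are independent with absolutely continuous laws. The same holds for all positive weights $w_j=o(j^{-2})$. For arbitrary summable positive weights, it holds under a porosity condition on the frequencies, which is satisfied by monotone sequences, and almost surely by independent frequencies with uniformly bounded densities (Theorem~\ref{th:main} and Corollary~\ref{cor}). The last case matters because the closed loop is also a model of radiation damping \cite{BP,CG}, where the weights are populations and cannot be chosen.

The main difficulty is linear. In finite dimension, every equilibrium other than $\bX^-$ is hyperbolic and unstable. In the countable case, the linearization is a rank-one perturbation of a diagonal skew-adjoint operator, and such perturbations may have no eigenvalues at all (compare \cite{BY,Klaja}). We show that the unstable eigenvalues can only disappear if the characteristic function has a singular inner factor, and we exclude this factor under either assumption. Two ideas from function theory are borrowed here: the description of Smirnov functions with real boundary values by means of inner functions, due to Helson \cite{Hel}, and the square-root lower bound for singular inner functions, due to Ahern \cite{Ahern}. We prove the versions that we need. The passage to the nonlinear system is a variant of the classical Lyapunov--Perron argument.

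Section~\ref{sec:statement} introduces the problem and the assumptions. Section~\ref{sec:countable} contains the stabilization theorem and its proof. In Section~\ref{sec:obstructions} we discuss the limits of the result, including the case of a continuum of spins.

\section{Statement of the problem}\label{sec:statement}

Let $(e_j)_{j\geq1}$ be pairwise distinct real numbers, not necessarily bounded. The $j$-th spin is a vector $X_j=(x_j,y_j,z_j)$ in the unit sphere $S^2$. Setting $\xi_j=x_j+iy_j$, and writing the two controls of \cite{CG} as $u=u_2+iu_1$, the Bloch equation becomes
\begin{equation}\label{eq:bloch}
\dot\xi_j=ie_j\xi_j+uz_j,\qquad \dot z_j=-\Re(\bar u\,\xi_j).
\end{equation}
We fix summable weights $w_j>0$ and consider the feedback
\begin{equation}\label{eq:control}
u=\sum_{j\geq1}w_j\xi_j .
\end{equation}
After a rescaling of time we may assume that $\sum_jw_j=1$, so that $|u|\leq1$.

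Let $\mathfrak X$ be the Banach space of sequences $\bX=(X_j)_j$ in $\R^3$ with $\|\bX\|=\sum_jw_j|X_j|<\infty$. The state space is $\Sf=\prod_jS^2\subset\mathfrak X$. On $\Sf$ the norm induces the product topology. Hence $\Sf$ is compact, and convergence in $\Sf$ means convergence of every spin. We denote by $\bX^-$ and $\bX^+$ the states whose components are all equal to $(0,0,-1)$ and to $(0,0,1)$, respectively. Our problem is the following.

\medskip
\noindent{\bf (P)} {\it Show that the solution of \eqref{eq:bloch}--\eqref{eq:control} tends to $\bX^-$ as $t\to+\infty$, for all initial conditions outside a negligible set.}
\medskip

We call a Borel subset of $\Sf$ \emph{null} if it has measure zero for every product $\bigotimes_j\mathbb P_j$ of probability measures on $S^2$ that are absolutely continuous with respect to the area. A null set has empty interior.

Set $\mu=\sum_jw_j\delta_{e_j}$, and denote by $|E|$ the Lebesgue measure of $E\subset\R$. We solve {\bf (P)} under either of the following assumptions.
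\begin{description}
\item[(H1)] $\liminf_{n\to\infty}\ n\sum_{j>n}w_j=0$.
\item[(H2)] For every $s_0\in\R$ there are $\kappa>0$, a sequence $h_k\to0^+$ and open intervals $J_k\subset(s_0-h_k,s_0+h_k)$ such that $|J_k|\geq\kappa h_k$ and $\mu(J_k)/|J_k|\to0$.
\end{description}
Assumption {\bf (H1)} does not involve the frequencies, and it holds if $w_j=o(j^{-2})$. Assumption {\bf (H2)} is a weak form of porosity. It holds for all weights if $(e_j)$ is monotone, since every point is then an endpoint of an open interval free of frequencies. It also holds for random frequencies, although these may be dense.

\begin{lemma}\label{lem:random}
Fix any summable positive weights. If the $e_j$ are independent random variables whose densities are bounded by a common constant $b$, then almost surely they are pairwise distinct and {\bf (H2)} holds.
\end{lemma}

\begin{proof}
The first claim is clear. For $s\in\R$ and $k\geq1$, consider the half-open dyadic interval of length $2^{1-k}$ that contains $s$, and let $J_k(s)$ be the half of it that does not contain $s$. For fixed $s$, the intervals $J_k(s)$ are pairwise disjoint.

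Fix $\epsilon>0$. For any interval $J$ of length $2^{-k}$,
\[
\mathbf 1\{\mu(J)>\epsilon2^{-k}\}\leq\sum_j\min(1,2^kw_j/\epsilon)\,\mathbf 1\{e_j\in J\}.
\]
Multiply these inequalities for $J=J_k(s)$, $k_0\leq k\leq K$. By disjointness, only products involving distinct indices $j$ survive. By independence, the probability that $\mu(J_k(s))>\epsilon2^{-k}$ for all these $k$ is therefore at most $\prod_{k=k_0}^K\beta_k$, where
\[
\beta_k=b\sum_j\min(2^{-k},w_j/\epsilon)\longrightarrow0\qquad(k\to\infty).
\]
As $s$ ranges over $[m,m+1)$, $m\in\mathbb Z$, the family $(J_k(s))_{k_0\leq k\leq K}$ takes at most $2^K$ values, and $2^K\prod_{k=k_0}^K\beta_k\to0$ as $K\to\infty$. Taking a countable union over $m$, $k_0$ and rational $\epsilon$, we find that almost surely $\liminf_k2^k\mu(J_k(s))=0$ for all $s$. This gives {\bf (H2)} with $\kappa=1/2$.
\end{proof}

\section{Countable case}\label{sec:countable}

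\subsection{Existence and limits of solutions}

The drift in \eqref{eq:bloch} generates a strongly continuous group of isometries of $\mathfrak X$, and the feedback term is a continuous quadratic map on $\mathfrak X$. The contraction principle, applied to Duhamel's formula, gives unique local solutions with $\mathcal C^1$ dependence on the initial condition. Each component solves \eqref{eq:bloch} with a continuous control, so $|X_j|$ is constant and the solutions are global. We obtain a continuous flow $\phi^t$ of $\mathcal C^1$ diffeomorphisms of $\mathfrak X$, which preserves $\Sf$.

For $\bX\in\Sf$, let $T_{\bX}\Sf=\{\bH\in\mathfrak X: H_j\cdot X_j=0\ \forall j\}$. Differentiating the conservation of $|X_j|^2$ with respect to the initial condition, we see that $D\phi^t(\bX)$ is an isomorphism from $T_{\bX}\Sf$ onto $T_{\phi^t(\bX)}\Sf$.

Let $\mathcal I=\{\bX\in\Sf:\xi_j=0\ \forall j\}$ and $V(\bX)=\sum_jw_jz_j$. The next lemma is essentially contained in \cite{CG}.

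\begin{lemma}\label{lem:lasalle}
Every trajectory in $\Sf$ converges to a point of $\mathcal I$, and $\bX^-$ is Lyapunov stable.
\end{lemma}

\begin{proof}
Along the flow, $\dot V=-|u|^2$. Stability follows from
\[
\|\bX-\bX^-\|^2\leq2\big(1+V(\bX)\big)\leq2\|\bX-\bX^-\|.
\]
The $\omega$-limit set of a trajectory is non-empty, connected and invariant, and $V$ is constant on it. Along any solution contained in this set we thus have $u\equiv0$, hence $\sum_jw_j\xi_j(0)\ee^{ie_jt}\equiv0$. Multiplying by $\ee^{-ie_kt}$ and averaging in time gives $\xi_k(0)=0$ for every $k$. So the $\omega$-limit set is a connected subset of the totally disconnected set $\mathcal I$, that is, a point.
\end{proof}

\subsection{Linearized system}

Let $\bQ\in\mathcal I$, with $Q_j=(0,0,q_j)$ and $q_j=\pm1$. The linearization at $\bQ$ is $\dot\xi_j=ie_j\xi_j+q_j\sum_kw_k\xi_k$. Its eigenvalues with positive real part are the zeros of
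\[
D_{\bQ}(\ell)=1-\sum_j\frac{w_jq_j}{\ell-ie_j},\qquad\Re\ell>0 .
\]
Our aim is to show that such a zero exists when $\bQ\neq\bX^-$.

It is convenient to work in the upper half-plane $\C_+$. For a finite real atomic measure $\sigma$, with total variation $\|\sigma\|$, we set
\[
G_\sigma(\zeta)=\int\frac{d\sigma(t)}{t-\zeta},\qquad f_\sigma=1+iG_\sigma .
\]
If $\sigma=\sum_jw_jq_j\delta_{e_j}$, then $f_\sigma(s+ih)=\overline{D_{\bQ}(h+is)}$. The Poisson integral of a measure or a function is written
\[
P[\nu](s+ih)=\frac1\pi\int\frac{h\,d\nu(t)}{(s-t)^2+h^2}.
\]

\medskip
\noindent{\bf Properties.} We use the following classical facts; see \cite[Chapters I--III]{Gar}. Here $C$ is an absolute constant.
\begin{description}
\item[(P1)] The function $G_\sigma$ has real boundary values almost everywhere, because $\sigma$ is singular. In particular $|f_\sigma|\geq1$ a.e.\ on $\R$. Moreover, $|\{s:|G_\sigma(s+ih)|>\lambda\}|\leq C\|\sigma\|/\lambda$ for all $h\geq0$ and $\lambda>0$.

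\item[(P2)] Since $G_\sigma$ is a difference of functions with non-negative imaginary part, $f_\sigma$ belongs to the Smirnov class. It has an inner--outer factorization $f_\sigma=IO$, with
\[
\log|O|=P[\log|f_\sigma|]\geq0,\qquad |I(\zeta)|=\ee^{-a\Im\zeta}\,|B(\zeta)|\,\ee^{-P[\nu](\zeta)} .
\]
Here $a\geq0$, $B$ is the Blaschke product of the zeros of $f_\sigma$, and $\nu$ is a positive singular measure on $\R$, which we call the singular measure of $f_\sigma$. If $f_\sigma$ is holomorphic across an open interval, so is $I$, and $|I|=1$ there. If $\sigma$ has $n$ atoms, $I$ is a Blaschke product of degree at most $n$.

\item[(P3)] (Julia's lemma.) If an inner function $I$ is holomorphic near $s\in\R$, then $(\arg I)'(s)=|I'(s)|$, and $|I(s+ih)|\geq1-h|I'(s)|$ for all $h>0$.

\item[(P4)] (Kolmogorov's inequality.) If $g$ is holomorphic in $\C_+$ and $\Re g\geq0$, then the harmonic measure at $\zeta\in\C_+$ of $\{s:|\Im g(s)-\Im g(\zeta)|>\lambda\}$ is at most $C\Re g(\zeta)/\lambda$.

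\item[(P5)] If $\nu$ is a positive singular measure and $\psi\geq0$ is a function, both with finite Poisson integral, then for $\nu$-almost every $s$
\[
\frac{1+P[\psi](s+ih)}{P[\nu](s+ih)}\longrightarrow0\qquad(h\to0).
\]
Indeed, $\int_{s-r}^{s+r}(1+\psi)=o\big(\nu([s-r,s+r])\big)$ at $\nu$-almost every $s$, by the Lebesgue--Besicovitch differentiation theorem, and the Poisson kernel is a superposition of indicator functions of centered intervals.
\end{description}

We first bound from above the set on which a singular factor of $f_\sigma$ can be small.

\begin{lemma}\label{lem:upper}
Let $\sigma=\sigma_1+\sigma_2$ be a sum of finite real atomic measures. Write $f_\sigma=IO$ and $f_{\sigma_1}=I_1O_1$ as in {\bf (P2)}, and let $\nu$ be the singular measure of $f_\sigma$.
\begin{itemize}
\item[(i)] There is a function $\psi\geq0$ with $\int\psi\leq C\|\sigma_2\|$ such that $\big|\log|O|-\log|O_1|\big|\leq\log2+P[\psi]$ in $\C_+$.
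\item[(ii)] Let $h>0$, and let $E\subset\R$ be an open set across which $I_1$ is holomorphic. If $P[\nu](s+ih)>4$ for all $s\in E$, then
\[
|E|\leq2h\int_E|I_1'|+5C\|\sigma_2\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi=\log^+|G_{\sigma_2}|$ on $\R$. By {\bf (P1)},
\[
\int\psi=\int_0^\infty|\{|G_{\sigma_2}|>\ee^r\}|\,dr\leq C\|\sigma_2\|.
\]
On $\R$, both $|f_\sigma|$ and $|f_{\sigma_1}|$ are at least $1$, and they differ by at most $|G_{\sigma_2}|$. Their ratio, in either order, is thus at most $1+|G_{\sigma_2}|\leq2\ee^\psi$. Taking Poisson integrals of the logarithms gives (i).

Outside a set of $s$ of measure at most $5C\|\sigma_2\|$, we have
\[
P[\psi](s+ih)\leq1\qquad\text{and}\qquad|G_{\sigma_2}(s+ih)|\leq1/4 .
\]
Suppose that such an $s$ belongs to $E$ and that $|I_1'(s)|\leq1/(2h)$. At the point $s+ih$ we then have $|I_1|\geq1/2$ by {\bf (P3)}. Since $|O_1|\geq1$, it follows that
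\[
|f_\sigma|\geq\frac{|O_1|}2-\frac14\geq\frac{|O_1|}4\geq\frac{|O|}{8\ee}.
\]
Hence $|I(s+ih)|\geq1/(8\ee)>\ee^{-4}$, which contradicts $P[\nu](s+ih)>4$. So $|I_1'|>1/(2h)$ on $E$ outside the exceptional set, and (ii) follows from Chebyshev's inequality.
\end{proof}

The corresponding lower bound is a level-set version of Ahern's estimate \cite{Ahern}.

\begin{lemma}\label{lem:lower}
Let $\nu\neq0$ be a positive singular measure with finite Poisson integral. There is $c>0$ such that $|\{s:P[\nu](s+ih)>4\}|\geq c\sqrt h$ for all small $h>0$.
\end{lemma}

\begin{proof}
Restricting $\nu$ to a bounded interval, we may assume that it is finite. The function $p(s)=P[\nu](s+ih)$ tends to zero at infinity and satisfies $|p'|\leq p/h$. By {\bf (P5)}, $\nu(\{p>12\})\geq\|\nu\|/2$ for small $h$.

Let $J$ be a connected component of $\{p>4\}$ that meets $\{p>12\}$. Then $|J|\geq h\log3\geq h$. Evaluating $p$ at an endpoint of $J$, we get
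\[
4\geq\frac{h\,\nu(J)}{\pi(|J|^2+h^2)}\geq\frac{h\,\nu(J)}{2\pi|J|^2}.
\]
Summing over these components gives $h\|\nu\|/2\leq8\pi\sum|J|^2\leq8\pi|\{p>4\}|^2$.
\end{proof}

\begin{proposition}\label{prop:nosing}
Assume {\bf (H1)} or {\bf (H2)}. For every $\bQ\in\mathcal I$, the singular measure $\nu$ of $f_\sigma$, where $\sigma=\sum_jw_jq_j\delta_{e_j}$, is zero.
\end{proposition}

\begin{proof}
Suppose that $\nu\neq0$. We use the notation of Lemma~\ref{lem:upper}, with two different splittings of $\sigma$.

\smallskip
\noindent\emph{Case {\bf (H1)}.} Let $\sigma_1$ consist of the first $n$ atoms of $\sigma$, so that $\|\sigma_2\|=\tau_n:=\sum_{j>n}w_j>0$. Then $I_1$ is a Blaschke product of degree at most $n$, and $\int_\R|I_1'|\leq2\pi n$. Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\[
c\sqrt h\leq4\pi nh+5C\tau_n
\]
for all $n$ and all small $h$, with $c>0$ independent of $n$ and $h$. Choosing $h=\tau_n/n$, we obtain $c\leq(4\pi+5C)\sqrt{n\tau_n}$ for all large $n$. This contradicts {\bf (H1)}.

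\smallskip
\noindent\emph{Case {\bf (H2)}.} Choose a point $s_0$ at which {\bf (P5)} holds for $\nu$ and the function $\log|f_\sigma|$. Take $\kappa$, $h_k$ and $J_k$ from {\bf (H2)}, and set
\[
\zeta_k=s_0+ih_k,\qquad p_k=P[\nu](\zeta_k),\qquad N_k=1+\log|O(\zeta_k)| .
\]
Then $N_k\geq1$ and $N_k/p_k\to0$. For each $k$, let $\sigma_2$ be the restriction of $\sigma$ to $J_k$, and $\sigma_1=\sigma-\sigma_2$. In Lemma~\ref{lem:upper}(i) we have $P[\psi](\zeta_k)\leq C\mu(J_k)/(\pi h_k)\to0$. Therefore
\[
\log|O_1(\zeta_k)|\leq N_k\qquad\text{for large }k .
\]

We now estimate $I_1'$. The function $f_{\sigma_1}$ is holomorphic across $J_k$, and its real part equals $1$ there. So $I_1$ and $g=\log O_1$ also extend across $J_k$, and on this interval a continuous argument of $I_1$ is
\[
\arg I_1=\arg f_{\sigma_1}-\Im g,\qquad|\arg f_{\sigma_1}|<\pi/2 .
\]
Divide $J_k$ into three equal intervals, and let $E_k$ be the open middle one. Each of the other two has harmonic measure at least $\kappa/(6\pi)$ at $\zeta_k$. By {\bf (P4)}, each of them contains a point where $|\Im g-\Im g(\zeta_k)|\leq C_\kappa N_k$, with $C_\kappa$ depending only on $\kappa$. Integrating $(\arg I_1)'=|I_1'|$ between these two points yields
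\begin{equation}\label{eq:variation}
\int_{E_k}|I_1'|\leq(\pi+2C_\kappa)N_k .
\end{equation}

Finally, let $h=13h_k/p_k$, which is at most $h_k$ for large $k$. For $s\in J_k$ and $t\in\R$ we have $(s-t)^2+h^2\leq3\big((s_0-t)^2+h_k^2\big)$, whence
\[
P[\nu](s+ih)\geq\frac h{3h_k}\,p_k>4 .
\]
Lemma~\ref{lem:upper}(ii) and \eqref{eq:variation} now give
\[
\frac{|J_k|}3\leq26(\pi+2C_\kappa)\,h_k\frac{N_k}{p_k}+5C\mu(J_k)=o(|J_k|),
\]
which is impossible.
\end{proof}

\begin{proposition}\label{prop:unstable}
Assume {\bf (H1)} or {\bf (H2)}. For every $\bQ\in\mathcal I\setminus\{\bX^-\}$, the function $D_{\bQ}$ has a zero with positive real part.
\end{proposition}

\begin{proof}
Let $\bQ\in\mathcal I$, and suppose that the corresponding function $f_\sigma$ has no zero in $\C_+$. By Proposition~\ref{prop:nosing}, $|I(\zeta)|=\ee^{-a\Im\zeta}$. As $h\to+\infty$, we have $f_\sigma(ih)\to1$ and $\log|O(ih)|=o(h)$. Hence $a=0$ and $|f_\sigma|=|O|$.

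By {\bf (P1)}, the function $f_{-\sigma}=2-f_\sigma$ has the same boundary modulus as $f_\sigma$. Applying {\bf (P2)} to it, we get $|2-f_\sigma|\leq|O|=|f_\sigma|$ in $\C_+$, that is, $\Re f_\sigma\geq1$. On the other hand, by dominated convergence,
\[
\lim_{h\to0^+}h\big(\Re f_\sigma(e_j+ih)-1\big)=-w_jq_j .
\]
So $q_j=-1$ for every $j$, and $\bQ=\bX^-$.
\end{proof}

\subsection{Almost sure convergence to $\bX^-$}

In the next two lemmas we fix $\bQ\in\mathcal I$ and a zero $\ell$ of $D_{\bQ}$ with $\Re\ell>0$. We introduce the bounded real-linear map
\[
\Lambda:\mathfrak X\to\C,\qquad\Lambda(\bX)=\sum_j\frac{w_j\xi_j}{\ell-ie_j},
\]
and the compact sets
\[
W_\delta(\bQ)=\{\bX\in\Sf:\|\phi^t(\bX)-\bQ\|\leq\delta\ \ \forall t\geq0\}.
\]
The equilibrium $\bQ$ is neither isolated nor hyperbolic. We therefore consider all the trajectories that stay near $\bQ$, whatever their limit.

\begin{lemma}\label{lem:cone}
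For every $\epsilon>0$ there is $\delta>0$ such that $|\Lambda(\bX-\bX')|\leq\epsilon\|\bX-\bX'\|$ for all $\bX,\bX'\in W_\delta(\bQ)$.
\end{lemma}

\begin{proof}
The constants $C_1,\dots,C_4$ below depend only on $\bQ$ and $\ell$. Primes denote quantities attached to the trajectory of $\bX'$. Set
\[
v=u-u',\qquad\eta_j=\xi_j-\xi_j',\qquad d(t)=\|\phi^t(\bX)-\phi^t(\bX')\| .
\]
The matrix of system \eqref{eq:bloch} is skew-symmetric, and replacing $u$ with $u'$ changes it by a matrix of norm $|v|$. Hence
\begin{equation}\label{eq:d}
d(t)\leq d(0)+\int_0^t|v| .
\end{equation}
Moreover,
\[
\dot\eta_j=ie_j\eta_j+q_jv+r_j,\qquad r_j=(z_j-q_j)v+u'(z_j-z_j').
\]
Since $|u'|\leq\delta$ and $\sum_jw_j|z_j-q_j|\leq\delta$, the function $\rho=\sum_jw_j|r_j|$ satisfies
\begin{equation}\label{eq:rho}
\rho\leq\delta(|v|+d).
\end{equation}
All these functions are bounded, so their Laplace transforms exist for $\Re p>0$. From $v=\sum_jw_j\eta_j$ we obtain
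\begin{equation}\label{eq:laplace}
D_{\bQ}(p)\,\hat v(p)=\sum_jw_j\frac{\eta_j(0)+\hat r_j(p)}{p-ie_j}.
\end{equation}
The right-hand side is the Laplace transform of
\[
\sum_jw_j\Big(\ee^{ie_jt}\eta_j(0)+\int_0^t\ee^{ie_j(t-s)}r_j(s)\,ds\Big),
\]
whose modulus is at most $d(0)+\int_0^t\rho$.

The zeros of $D_{\bQ}$ in the right half-plane are countable, so we can choose $\gamma\in(0,\Re\ell)$ such that none of them has real part $\gamma$. By dominated convergence, $D_{\bQ}(\gamma+is)\to1$ as $|s|\to\infty$. Thus $1/D_{\bQ}$ is bounded on the line $\Re p=\gamma$.

Write $\|k\|_\gamma^2=\int_0^\infty\ee^{-2\gamma t}|k(t)|^2dt$, and recall that the primitive of $k$ vanishing at $0$ has norm at most $\|k\|_\gamma/\gamma$. Plancherel's theorem applied to \eqref{eq:laplace} gives the first of the following inequalities, and \eqref{eq:d}--\eqref{eq:rho} give the second:
\[
\|v\|_\gamma\leq C_1\big(d(0)+\|\rho\|_\gamma\big),\qquad\|\rho\|_\gamma\leq C_2\delta\big(d(0)+\|v\|_\gamma\big).
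\]
All these norms are finite. If $C_1C_2\delta\leq1/2$, we deduce that $\|\rho\|_\gamma\leq C_3\delta\,d(0)$. At $p=\ell$ the left-hand side of \eqref{eq:laplace} vanishes, so that
\[
|\Lambda(\bX-\bX')|\leq\frac1{\Re\ell}\int_0^\infty\ee^{-t\Re\ell}\rho(t)\,dt\leq C_4\delta\,d(0).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:null}
There is $\delta>0$ such that $\phi^{-T}(W_\delta(\bQ))$ is null for every $T\geq0$.
\end{lemma}

\begin{proof}
Fix $0<\epsilon<1/|\ell-ie_1|$ and take $\delta$ from Lemma~\ref{lem:cone}. The open cone
\[
\mathcal C=\{\bH\in\mathfrak X:|\Lambda(\bH)|>\epsilon\|\bH\|\}
\]
contains no difference of two points of $W_\delta(\bQ)$. It meets $T_{\bY}\Sf$ for every $\bY\in\Sf$: take for $H_1$ a horizontal unit vector orthogonal to $Y_1$, and $H_j=0$ for $j>1$.

The set $K=\phi^{-T}(W_\delta(\bQ))$ is compact, so it suffices to show that it is null near each of its points $\bX$. The vectors with finitely many non-zero components are dense in $T_{\bX}\Sf$, and $D\phi^T(\bX)$ maps this space onto $T_{\phi^T(\bX)}\Sf$. Hence there are $n$ and $\bH\in T_{\bX}\Sf$, with $H_j=0$ for $j>n$, such that $D\phi^T(\bX)\bH\in\mathcal C$. Let $\mathcal U\subset\mathcal C$ be a closed ball of positive radius centered at this vector.

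Let $R_\theta$ be the one-parameter group that rotates the $j$-th spin with the constant angular velocity $X_j\times H_j$. It moves only the first $n$ spins, and $\frac d{d\theta}R_\theta\bX|_{\theta=0}=\bH$. As $\phi^T$ is of class $\mathcal C^1$, there are an open neighborhood $\mathcal N$ of $\bX$ in $\Sf$ and $\theta_0>0$ such that $\frac d{d\theta}\phi^T(R_\theta\bX')\in\mathcal U$ for $\bX'\in\mathcal N$ and $0\leq\theta\leq\theta_0$. By convexity of $\mathcal U$,
\[
\phi^T(R_\theta\bX')-\phi^T(\bX')\in\theta\,\mathcal U\subset\mathcal C\qquad(\bX'\in\mathcal N,\ 0<\theta\leq\theta_0).
\]
So $\bX'$ and $R_\theta\bX'$ cannot both belong to $K$. It follows that the sets $R_\theta(K\cap\mathcal N)$, $0\leq\theta\leq\theta_0$, are pairwise disjoint.

Now freeze the spins of index $j>n$ at arbitrary values. The corresponding slices of these sets are infinitely many disjoint subsets of $(S^2)^n$, all with the same volume. This volume must be zero. By Fubini's theorem, $K\cap\mathcal N$ is null.
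\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let the frequencies $e_j\in\R$ be pairwise distinct, let the weights $w_j$ be positive and summable, and assume {\bf (H1)} or {\bf (H2)}. Then $\bX^-$ is Lyapunov stable for \eqref{eq:bloch}--\eqref{eq:control}, and its basin of attraction
\[
\mathcal B=\{\bX\in\Sf:\phi^t(\bX)\to\bX^-\text{ as }t\to+\infty\}
\]
is a dense $G_\delta$ subset of $\Sf$ with null complement. In particular, if the initial spins are independent and have absolutely continuous laws, then almost surely $X_j(t)\to(0,0,-1)$ for every $j$.
\end{theorem}

\begin{proof}
Stability was proved in Lemma~\ref{lem:lasalle}. By Proposition~\ref{prop:unstable}, Lemma~\ref{lem:null} provides a radius $\delta(\bQ)>0$ for every $\bQ\in\mathcal I\setminus\{\bX^-\}$. Since $\Sf$ is separable, countably many of the open balls with center $\bQ$ and radius $\delta(\bQ)$ cover $\mathcal I\setminus\{\bX^-\}$. Let $\bQ^1,\bQ^2,\dots$ be their centers.

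If $\bX\notin\mathcal B$, then by Lemma~\ref{lem:lasalle} its trajectory converges to a point of one of these open balls, and so it eventually stays in that ball. Therefore
\[
\Sf\setminus\mathcal B\subset\bigcup_m\ \bigcup_{T\in\mathbb N}\phi^{-T}\big(W_{\delta(\bQ^m)}(\bQ^m)\big),
\]
and the right-hand side is null. In particular, $\mathcal B$ is dense. Finally, as $V$ is non-increasing along the flow,
\[
\mathcal B=\bigcap_{n\geq1}\ \bigcup_{t\geq0}\{\bX\in\Sf:V(\phi^t(\bX))<-1+1/n\},
\]
which is a $G_\delta$ set.
\end{proof}

Together with Lemma~\ref{lem:random}, the theorem gives the following.

\begin{corollary}\label{cor}
The conclusions of Theorem~\ref{th:main} hold in each of these cases:
\begin{itemize}
\item for every sequence of distinct real frequencies, if $w_j=o(j^{-2})$, and in particular for the weights $w_j=2^{-j}$ of \cite{CG};
\item for all summable positive weights, if the sequence of frequencies is strictly monotone;
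\item almost surely, for any given summable positive weights, if the frequencies are independent with uniformly bounded densities.
\end{itemize}
\end{corollary}

\section{Obstructions}\label{sec:obstructions}

\subsection{Exceptional initial conditions and the role of the assumptions}

For finitely many spins the basin is open and dense \cite[Theorem 1]{CG}. In the countable case, ``dense $G_\delta$'' cannot be replaced with ``open and dense''. The reason is the usual topological obstruction to global stabilization on a sphere \cite{BB}.

\begin{proposition}\label{prop:dense}
For any summable positive weights and distinct frequencies, $\Sf\setminus\mathcal B$ is dense in $\Sf$.
\end{proposition}

\begin{proof}
Fix $\bX\in\Sf$ and an index $j$. Let $\Sigma\simeq S^2$ be the set of states that agree with $\bX$ except possibly in the $j$-th spin. If $\Sigma\subset\mathcal B$, then $V\circ\phi^t\to-1$ uniformly on $\Sigma$, by Dini's theorem. For large $t$, the $j$-th component of $\phi^t|_\Sigma$ is then a map $S^2\to S^2$ that omits the north pole. This is impossible, since that map is homotopic to the identity. So $\Sigma$ meets $\Sf\setminus\mathcal B$, and its diameter $2w_j$ tends to zero as $j\to\infty$.
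\end{proof}

\begin{remark}\label{rem:example}
The assumptions of Proposition~\ref{prop:unstable} are sharp in the following sense. Index the spins by $k\in\mathbb Z$, and take $e_k=1/\big(\pi(k+\frac12)\big)$ and $w_k=e_k^2$. The partial fraction expansion of the tangent gives $\sum_kw_k=1$ and $G_\mu(\zeta)=-\tan(1/\zeta)$. Therefore
\[
f_\mu(\zeta)=\frac{\ee^{-i/\zeta}}{\cos(1/\zeta)}
\]
does not vanish in $\C_+$, and even $\bX^+$ has no unstable eigenvalue. Here, with the weights in decreasing order, $n\sum_{j>n}w_j\to4/\pi^2$, and the condition in {\bf (H2)} holds at every $s_0\neq0$. This example shows the limit of the linearization method. It is not a counterexample to the conclusion of Theorem~\ref{th:main}.
\end{remark}

\subsection{Continuous case}

The feedback makes sense for any probability measure $\mu$ of frequencies, in the form $u=\int\xi_e\,d\mu(e)$. The state space is now $L^1(\mu,S^2)$, and the flow is constructed as before in $L^1(\mu,\R^3)$. The function $V=\int z_e\,d\mu(e)$ still satisfies $\dot V=-|u|^2$, so that $\int_0^\infty|u|^2\leq2$. This bound prevents stabilization when $\mu$ is not singular. The proof uses the spinor form of the Bloch equation, familiar from pulse design \cite{Eps}; analyticity in the frequency also underlies the non-controllability results of \cite{BCR}.

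\begin{proposition}\label{prop:ac}
If the absolutely continuous part of $\mu$ has a non-zero density $m$, then the basin of attraction of $\bX^-$ is nowhere dense in $L^1(\mu,S^2)$.
\end{proposition}

\begin{proof}
Let $\mathcal A$ be the set of states for which there are two functions $a,b$, holomorphic and bounded by $1$ in the lower half-plane, such that
\begin{equation}\label{eq:A}
|a(-i)|\geq1/2,\qquad\bar\xi_e\,b(e)=(1+z_e)\,a(e)\quad\text{for a.e. }e\text{ with }m(e)>0 .
\end{equation}
This set is closed. Indeed, the unit ball of $H^\infty$ is weak-$*$ sequentially compact, evaluation at $-i$ is weak-$*$ continuous, and the identity in \eqref{eq:A}, multiplied by $m$, passes to the limit.

The set $\mathcal A$ has empty interior. Any state can be approximated by states equal to $(0,0,1)$ on a subset of $\{m>0\}$ of positive Lebesgue measure. For such a state, \eqref{eq:A} would force $a$ to vanish on that subset, and hence identically.

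It remains to show that $\mathcal A$ contains every point $\bX$ of the basin. Let $u$ be the control along the trajectory of $\bX$. For $T>0$ and $e\in\C$, solve on $[0,T]$
\[
\dot\alpha=\tfrac12\bar u\beta,\qquad\dot\beta=ie\beta-\tfrac12u\alpha,\qquad(\alpha,\beta)(T)=(1,0),
\]
and set $a(e)=\alpha(0)$, $b(e)=\beta(0)$. These are entire functions of $e$. Since
\[
\frac d{dt}\big(|\alpha|^2+|\beta|^2\big)=-2\,(\Im e)\,|\beta|^2,
\]
both $|\alpha|$ and $|\beta|$ are at most $1$ when $\Im e\leq0$. For $e=-i$ we have $\beta(t)=\frac12\int_t^T\ee^{t-s}u(s)\alpha(s)\,ds$. Hence $\|\beta\|_{L^2}\leq\frac12\|u\|_{L^2}$, and $|a(-i)-1|\leq\frac14\|u\|_{L^2}^2\leq\frac12$.

For real $e$, the functions $\xi=2\beta\bar\alpha$ and $z=|\beta|^2-|\alpha|^2$ solve \eqref{eq:bloch}, reach $(0,0,-1)$ at time $T$, and satisfy $\bar\xi\beta=(1+z)\alpha$. Their initial values therefore define a state $\bY^T\in\mathcal A$. The control $u$ acts on each spin by rotations, so
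\[
\|\bX-\bY^T\|_{L^1(\mu)}=\|\phi^T(\bX)-\bX^-\|_{L^1(\mu)}\longrightarrow0\qquad(T\to+\infty).
\]
As $\mathcal A$ is closed, $\bX\in\mathcal A$.
\end{proof}

\section{Conclusions}

Any countable ensemble of half-spins with distinct Larmor frequencies can be driven to the ``down'' position, from generic and from almost all initial conditions, by one bounded, static, linear feedback. It suffices to choose positive weights $w_j=o(j^{-2})$, and no knowledge of the frequencies is required.

As observed in \cite{CG}, reversing the $z$-axis turns the closed loop into the Bloch equation with radiation damping. Under {\bf (H1)} or {\bf (H2)}, Theorem~\ref{th:main} therefore shows that radiation damping alone almost surely relaxes a spectrum with countably many lines to equilibrium. By Proposition~\ref{prop:ac}, this relaxation fails generically as soon as the spectrum has an absolutely continuous part.

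We do not know whether Theorem~\ref{th:main} remains true when both {\bf (H1)} and {\bf (H2)} fail; by Remark~\ref{rem:example}, unstable eigenvalues are then not always available. The case of singular continuous frequency distributions, and the rate of convergence, are also left open.

\end{document}
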